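\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\EX}{\mathbb E_{\mathbf X}}
\newcommand{\Sp}{\mathcal S}
\newcommand{\LL}{\mathfrak L}
\newcommand{\wh}{\widehat}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title[Oracle inequality for the derivative of a regression]{On the Oracle Inequality for a Projection Estimator of the Regression Derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short proof of the oracle inequality of Comte and Marie for their adaptive estimator of the derivative of a regression function. The derivative is removed by a deterministic inequality before any probability is computed, so that neither Talagrand's inequality nor a truncation of the errors is needed. Several assumptions are dropped, and the remainder is explicit. It has the announced order $1/n$ when the norm of differentiation on the models grows at most exponentially and the penalty constant is large enough. This growth condition holds in both applications given by Comte and Marie, but it is missing from their general statement. We prove that the statement is false without it.
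\end{abstract}
\maketitle

\section{Introduction}

In this paper, we observe $(X_i,Y_i)_{1\le i\le n}$, $n\ge2$, with
\begin{equation}\label{model}
Y_i=b(X_i)+\varepsilon_i .
\end{equation}
The design $\mathbf X=(X_1,\dots,X_n)$ is an i.i.d.\ sample from a density $f$. The vector $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$ is independent of $\mathbf X$ and has i.i.d.\ centered coordinates of variance $\sigma^2>0$. The function $b$ is continuously differentiable, and the target is $b'$ on an interval $I$, which may be unbounded.

\subsection{Motivation and bibliographical background}
Optimal rates for $b'$ on a compact set go back to Stone \cite{Stone}. A convenient way to estimate $b'$ is to differentiate a least squares estimator of $b$, and the dimension of the latter must then be chosen from the data. For $b$ itself, this choice was studied by Baraud \cite{Baraud} on compact sets, and by Comte and Genon-Catalot \cite{CGC} on general intervals. The second work selects within a random collection of models, inspired by the stability condition of Cohen {\it et al.} \cite{CDL}.

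Comte and Marie \cite{CM} combine such a collection with the method of Goldenshluger and Lepski \cite{GL} in order to estimate $b'$. Their main theorem is the oracle inequality (\ref{CMbound}) below, and we know of no other proof than theirs. It writes the stochastic error of the derivative as the supremum of an empirical process, truncates the errors, and applies Talagrand's inequality given the design. It also needs the monotonicity of the penalty, the matrix estimates developed for fixed models, and deviation lemmas from \cite{CGC}.

\subsection{Contributions of the paper}
The penalty of \cite{CM} is $\sigma^2k\wh\lambda_k/n$, where $\wh\lambda_k$ is the best constant in the inequality $\|t'\|_n^2\le\wh\lambda_k\|t\|_n^2$ on the $k$-th model. If this inequality is applied first, then $\wh\lambda_k$ factors out of both the error and the penalty. What is left is to compare $\sigma^2k$ with the squared length of a rank $k$ projection of $\varepsilon$, and a Gaussian integral does this in a few lines. The only result we quote is the matrix Bernstein inequality, which takes the place of the lemmas of \cite{CGC}. The proof does not require $f$ to be bounded, uses no fourth moment of $b(X_1)$ or $b'(X_1)$, and allows a numerical threshold in the collection of models.

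We add one hypothesis to the statement of \cite{CM}, because that statement is not correct as printed. Under their assumptions, we prove their inequality with a remainder of order $n^{-1}(1+\sum_k\lambda_ke^{-ak})$, where $\lambda_k$ is the theoretical version of $\wh\lambda_k$. To get the order $1/n$, we ask that $\lambda_k$ grow at most exponentially. A lower bound shows that this is the right condition, and provides a counterexample in the Hermite basis when it is omitted.

Several ingredients are borrowed. Inequality (\ref{GLineq}) is the usual first step of the Goldenshluger--Lepski method (see for instance Lacour and Massart \cite{LM}). The variational form of the penalty and the splitting of the bias through the largest model come from \cite{CM}, and the comparison of norms by matrix concentration comes from \cite{CDL}. Lemma \ref{noise} is a bound of Hanson--Wright type (see \cite{RV}), which we prove by adapting the Gaussian linearization of Hsu {\it et al.} \cite{HKZ}. Series like the one in our remainder are familiar in deconvolution (see Johannes and Schwarz \cite{JS}).

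Section \ref{sec_def} defines the estimator, and Section \ref{sec_risk} states the risk bounds. Section \ref{sec_ex} checks the growth condition on examples and shows that it cannot be removed. A few remarks follow in Section \ref{sec_conc}, and the proofs are in Section \ref{sec_proofs}.

\section{Definition of the estimator}\label{sec_def}

Let $(\varphi_j)_{j\ge1}$ be an orthonormal basis of $\mathbb L^2(I,dx)$ made of bounded differentiable functions, and let $\Sp_m:={\rm span}\{\varphi_1,\dots,\varphi_m\}$. All functions, including $b$ and $b'$, are set to zero outside $I$; this does not change the estimators. We write $\|.\|$ for the norm of $\mathbb L^2(I,dx)$, and
\[
\|t\|_f^2:=\int_It^2f,\qquad \|t\|_n^2:=\frac1n\sum_{i=1}^nt(X_i)^2,\qquad
\LL(m):=\sup_I\sum_{j=1}^m\varphi_j^2,\qquad \LL'(m):=\sup_I\sum_{j=1}^m(\varphi_j')^2 .
\]
For $z\in\mathbb R^n$ with Euclidean norm $|z|$, we also set $\|z\|_n^2:=|z|^2/n$.

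\medskip
\noindent{\bf The collections.} Let $\Psi_m$ and $\wh\Psi_m$ be the Gram matrices of $\varphi_1,\dots,\varphi_m$ for $\|.\|_f$ and $\|.\|_n$, and let $\mu_m$ and $\wh\mu_m$ be their smallest eigenvalues. Given $\mathfrak d>0$, put $\tau_m:=[\LL(m+p)\log(n)/(\mathfrak dn)]^{1/2}$, where $p$ is the integer of Assumption \ref{A_basis} below. The three collections of \cite{CM} are
\begin{align*}
\wh{\mathcal M}_n&:=\{1\le m\le n:\wh\mu_{m+p}\wedge1\ge\tau_m\},\\
\mathcal M_n&:=\{1\le m\le n:\mu_{m+p}\wedge1\ge2\tau_m\},\\
\mathcal M_n^+&:=\{1\le m\le n:\mu_{m+p}\wedge1\ge\tau_m/2\}.
\end{align*}
As $\mu_m$ and $\wh\mu_m$ are nonincreasing and $\tau_m$ is nondecreasing, we can write $\wh{\mathcal M}_n=\{1,\dots,\wh M\}$ and $\mathcal M_n^+=\{1,\dots,M\}$.

\medskip
\noindent{\bf The selection rule.} When $\wh\mu_m>0$, evaluation at the design points identifies $\Sp_m$ with an $m$-dimensional subspace of $\mathbb R^n$. Let $\Pi_m$ be the orthogonal projection on this subspace. The least squares estimator of $b$ is $\wh b_m:=\Pi_m\mathbf Y\in\Sp_m$, where $\mathbf Y=(Y_1,\dots,Y_n)$, and $\wh b_m'$ is its derivative. When $\wh\mu_m>0$ and $\mu_m>0$ respectively, set
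\begin{equation}\label{lambda}
\wh\lambda_m:=\sup_{t\in\Sp_m\setminus\{0\}}\frac{\|t'\|_n^2}{\|t\|_n^2}
\qquad\textrm{and}\qquad
\lambda_m:=\sup_{t\in\Sp_m\setminus\{0\}}\frac{\|t'\|_f^2}{\|t\|_f^2},
\end{equation}
and then $\wh V(m):=\sigma^2m\wh\lambda_m/n$ and $V(m):=\sigma^2m\lambda_m/n$. For $0<\kappa_0\le\kappa_1$, the adaptive estimator is $\wh b':=\wh b'_{\wh m}$, where
\[
\wh m\in\arg\min_{m\in\wh{\mathcal M}_n}\{A(m)+\kappa_1\wh V(m)\}
\quad\textrm{and}\quad
A(m):=\max_{k\in\wh{\mathcal M}_n}\{\|\wh b_k'-\wh b'_{m\wedge k}\|_n^2-\kappa_0\wh V(k)\}_+ .
\]
If $\wh{\mathcal M}_n$ is empty, we take $\wh M=0$, $\wh\lambda_0=0$ and $\wh b'=0$.

\begin{remark}
In the notation of \cite{CM}, $M=M_n^+$, $\wh b_m'=\wh b_m^{\prime,1}$ and $\lambda_m=\|\Delta^{f,1}_{m,m+p}\|_{\rm op}^2$. Their penalty contains $\|(\wh\Phi_m^*\wh\Phi_m)^{-1}(\wh\Phi_m')^*\wh\Phi_m'\|_{\rm op}$, where $\wh\Phi_m=(\varphi_j(X_i))_{i,j}$ and $\wh\Phi_m'=(\varphi_j'(X_i))_{i,j}$. As in their proofs, we read this quantity as the largest eigenvalue of the matrix, which is $\wh\lambda_m$.
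\end{remark}

\section{Risk bounds}\label{sec_risk}

\subsection{Notations and assumptions}
We suppose throughout that $\|b\|$, $\|b\|_f$ and $\|b'\|_f$ are finite. The orthogonal projection of $b$ on $\Sp_m$ in $\mathbb L^2(I,dx)$ is denoted by $b_m$, and its derivative by $b_m'$. The symbol $\lesssim$ hides a constant which depends only on the basis, $f$, the law of $\varepsilon_1$, $\|b\|_f$ and $\|b'\|_f$.

\begin{assumption}\label{A_basis}
There are integers $p,q\ge0$ such that $\varphi_j'\in\Sp_{j+p}$ for all $j$, and $\LL'(m)/\LL(m)=O(m^q)$.
\end{assumption}

\begin{assumption}\label{A_noise}
For some $\kappa>0$, $\E(\exp(\kappa\varepsilon_1^2))<\infty$.
\end{assumption}

Both are part of the setting of \cite{CM}. There, the inclusion $\varphi_j'\in\Sp_{j+p}$ defines the matrix $\Delta_{m,m+p}$, and the theorem assumes $\sum_{m\le n}\LL'(m)/\LL(m)=O(n^{q/2}\log(n))$ for some $q\ge1$. Under Assumption \ref{A_noise}, dominated convergence allows us to fix $w$ such that
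\begin{equation}\label{w}
w\ge2\sigma^2\qquad\textrm{and}\qquad\E(\varepsilon_1^2e^{\varepsilon_1^2/w})\le2\sigma^2 .
\end{equation}

\subsection{A general risk bound}
The bias is measured by
\[
B(m):=\max_{m\le k\le M}\{\lambda_k\|b-b_k\|_f^2+\|b_k'-b_m'\|_f^2\}.
\]

\begin{theorem}\label{main}
Under Assumptions \ref{A_basis} and \ref{A_noise}, if $\mathfrak d\le1/256$ and $8<\kappa_0\le\kappa_1$, then
\begin{align*}
\E(\|\wh b'-b'\|_n^2)\lesssim{}&
\inf_{m\in\mathcal M_n}\Big\{\E(\|\wh b_m'-b'\|_n^2\mathbf 1_{m\le\wh M})+\kappa_1V(m)+B(m)\Big\}\\
&+\frac1n\Big(1+\sum_{k=1}^M\lambda_ke^{-ak}\Big),
\qquad\textrm{where}\quad a:=\frac{(\kappa_0-8)\sigma^2}{8w}.
\end{align*}
\end{theorem}

\noindent
These ranges contain the constants allowed in \cite{CM}. Indeed, the proof given there takes $\mathfrak d\le[192(\|f\|_\infty\vee1+1/3)]^{-1}\le1/256$, and it uses $4\wh V(m)\le\kappa_0\wh V(m)/6$, that is $\kappa_0\ge24$.

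\subsection{The inequality of Comte and Marie}
The series in Theorem \ref{main} is controlled by the following growth condition, in which $\alpha\ge0$.

\begin{assumption}[$\alpha$]\label{A_growth}
$\sup\{\lambda_ke^{-\alpha k}:k\ge1,\ \mu_k>0\}<\infty$.
\end{assumption}

\begin{corollary}\label{cor}
Under Assumptions \ref{A_basis}, \ref{A_noise} and \ref{A_growth}$(\alpha)$, let $f$ be bounded on $I$, $\mathfrak d\le1/256$ and $8+8w\alpha/\sigma^2<\kappa_0\le\kappa_1$. Then, for a constant $\mathfrak c$ independent of $n$,
\begin{align}
\E(\|\wh b'-b'\|_n^2)\le\mathfrak c\inf_{m\in\mathcal M_n}\Big\{&\E(\|\wh b_m'-b'\|_n^2)+\kappa_1V(m)+\lambda_m\|b-b_m\|_f^2\nonumber\\
&+\sup_{m<k\le M}\lambda_k(\|b_M-b_k\|_f^2+\|b-b_M\|_\infty^2)\label{CMbound}\\
&+\frac92\|f\|_\infty\sup_{m<k\le M}\|b_k'-b_m'\|^2\Big\}+\frac{\mathfrak c}n .\nonumber
\end{align}
\end{corollary}

\begin{proof}
Since $a>\alpha$, the series in Theorem \ref{main} is bounded uniformly in $n$. In the terms of $B(m)$ with $k>m$, use $\|b-b_k\|_f^2\le2\|b_M-b_k\|_f^2+2\|b-b_M\|_\infty^2$ and $\|.\|_f^2\le\|f\|_\infty\|.\|^2$.
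\end{proof}

\section{Bases examples and a counterexample}\label{sec_ex}

\subsection{Examples}
For the trigonometric, Legendre, Laguerre and Hermite bases, $\LL'(k)$ grows polynomially, and Assumption \ref{A_basis} holds with $p\le1$. By the Cauchy--Schwarz inequality,
\[
\lambda_k\le\LL'(k)/\mu_k=\LL'(k)\|\Psi_k^{-1}\|_{\rm op}.
\]
So $\lambda_k$ grows at most polynomially in the two settings to which \cite{CM} applies (\ref{CMbound}):
\begin{itemize}
\item {\bf The trigonometric basis} with $f\ge f_0>0$ on $[0,1]$, where $\mu_k\ge f_0$.
\item {\bf The Hermite basis} with $\|\Psi_k^{-1}\|_{\rm op}=O(k^\gamma)$.
\end{itemize}
In both, Assumption \ref{A_growth}$(\alpha)$ holds for every $\alpha>0$, and (\ref{CMbound}) holds for every $\kappa_0>8$.

\subsection{Necessity of the growth condition}
The noise makes the $k$-th model look significant with a probability which is exponentially small in $k$, but which does not tend to zero with $n$. This gives the following lower bound.

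\begin{proposition}\label{lower}
Under Assumption \ref{A_basis}, suppose that $b=0$, that $\varepsilon_1$ is Gaussian, and that $\mu_k>0$ for all $k$. If $\mathfrak d>0$ and $1<\kappa_0\le\kappa_1$, then for every large enough $k$,
\[
\liminf_{n\to\infty}\,n\E(\|\wh b'-b'\|_n^2)\ge\sigma^2\lambda_ke^{-5\kappa_1k}.
\]
\end{proposition}

\noindent
For $b=0$, the right-hand side of (\ref{CMbound}) is $O(1/n)$ as soon as the risk of $\wh b_1'$ is. In that case, (\ref{CMbound}) forces Assumption \ref{A_growth}$(5\kappa_1)$. This assumption can fail for a bounded density.

\begin{proposition}\label{counter}
Consider the Hermite basis on $I=\mathbb R$, $b=0$ and Gaussian errors. There is a bounded density $f$ such that, for all $\mathfrak d>0$ and $1<\kappa_0\le\kappa_1$, Inequality (\ref{CMbound}) holds with no constant $\mathfrak c$ independent of $n$.
\end{proposition}

\begin{remark}
This example meets the hypotheses of the theorem in \cite{CM}. Their two summability conditions involve only the basis and hold for the Hermite one, and their stability assumption follows from the definition of $\mathcal M_n$ when $\mathfrak d\le1/256$. The gap in their proof comes just after Talagrand's inequality: the factor $v/n=\sigma^2\wh\lambda_m/n$ is bounded there by a multiple of $n^{-2}\LL'(m)\|\wh\Psi_m^{-1}\|_{\rm op}$, whereas the correct power is $n^{-1}$.
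\end{remark}

\section{Concluding remarks}\label{sec_conc}
The proof of Theorem \ref{main} uses only that $b_k$ is a deterministic element of $\Sp_k$, so the projections may be replaced by any other approximations of $b$. Of differentiation, it uses only linearity and Assumption \ref{A_basis}, so it also applies to higher order derivatives under the corresponding assumption. We have not tried to lower the threshold $8$ for $\kappa_0$. The value $\kappa_0=1$ of the simulations in \cite{CM} is covered neither by their argument nor by ours.

\section{Proofs}\label{sec_proofs}
We write $\EX$ and $\PP_{\mathbf X}$ for expectation and probability given the design.

\subsection{Proof of Theorem \ref{main}}
Fix $m\in\mathcal M_n$; if there is none, there is nothing to prove. Every $t\in\Sp_k$ satisfies $\|t\|_\infty^2\le\LL(k)\|t\|^2$, $\mu_k\|t\|^2\le\|t\|_f^2$ and $\wh\mu_k\|t\|^2\le\|t\|_n^2$. Since $x\ge(x\wedge1)^2$ for $x\ge0$, the definitions of $M$ and $\wh M$ give
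\begin{equation}\label{sup}
\|t\|_\infty^2\le\frac{n}{64\log(n)}\|t\|_f^2\ \textrm{ on }\Sp_{M+p}
\qquad\textrm{and}\qquad
\|t\|_\infty^2\le n\|t\|_n^2\ \textrm{ on }\Sp_{\wh M}.
\end{equation}
Consider the event
\[
\Omega:=\left\{\big|\|t\|_n^2-\|t\|_f^2\big|\le\tfrac12\|t\|_f^2\textrm{ for all }t\in\Sp_{M+p}\right\}.
\]
We need one lemma on the noise and one on the design. They are proved in the next two subsections.

\begin{lemma}\label{noise}
If $P$ is a deterministic orthogonal projection of rank $k$ in $\mathbb R^n$, then $\E(e^{|P\varepsilon|^2/(4w)})\le e^{\sigma^2k/w}$.
\end{lemma}

\begin{lemma}\label{design}
For every $i$, $\PP(\Omega^c\,|\,X_i)\lesssim n^{-3}$ and $\PP(\wh M>M\,|\,X_i)\lesssim n^{-q-2}$.
\end{lemma}

\noindent
The conditioning is used as follows: if $W\ge0$ and $\E(W|X_i)\le c$ for all $i$, then for every deterministic function $h$,
\begin{equation}\label{cond}
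\E(W\|h\|_n^2)=\frac1n\sum_{i=1}^n\E[\E(W|X_i)h(X_i)^2]\le c\|h\|_f^2 .
\end{equation}
Put $\rho:=2$ on $\Omega$ and $\rho:=n$ on $\Omega^c$, so that $\E(\rho^3|X_i)\lesssim1$. By (\ref{sup}) and the definition of $\Omega$, we have $\|t\|_n^2\le\rho\|t\|_f^2$ on $\Sp_{M+p}$ and $\|t\|_f^2\le\rho\|t\|_n^2$ on $\Sp_{M\wedge\wh M}$. Differentiation maps $\Sp_k$ into $\Sp_{k+p}$, hence
\begin{equation}\label{compare}
\wh\lambda_k\le\rho^2\lambda_k\qquad\textrm{for }1\le k\le M\wedge\wh M .
\end{equation}

\medskip
\noindent{\bf The event $G:=\{m\le\wh M\le M\}$.} By the definition of $A$, then by that of $\wh m$ and $\kappa_0\le\kappa_1$,
\begin{equation}\label{GLineq}
\|\wh b'-\wh b_m'\|_n^2\le A(m\wedge\wh m)+\kappa_0\wh V(m\vee\wh m)\le2(A(m)+\kappa_1\wh V(m)).
\end{equation}
Only the indices $m<k\le\wh M$ contribute to $A(m)$. For these,
\[
\wh b_k-\wh b_m=(\Pi_k-\Pi_m)\varepsilon+\Pi_k(b-b_k)-\Pi_m(b-b_m)+(b_k-b_m).
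\]
Differentiate, and apply (\ref{lambda}) to the first three terms. Projections contract $\|.\|_n$, and $\|(\Pi_k-\Pi_m)\varepsilon\|_n\le\|\Pi_k\varepsilon\|_n$. Therefore
\begin{equation}\label{key}
\|\wh b_k'-\wh b_m'\|_n^2-\kappa_0\wh V(k)\le2\wh\lambda_kT_k+6\big(\wh\lambda_k\|b-b_k\|_n^2+\wh\lambda_m\|b-b_m\|_n^2+\|b_k'-b_m'\|_n^2\big),
\end{equation}
where $T_k:=n^{-1}(|\Pi_k\varepsilon|^2-\kappa_0\sigma^2k/2)_+$. Since $x_+\le4we^{x/(4w)}$, Lemma \ref{noise} gives
\[
\EX(T_k)\le4we^{-ak}/n .
\]
As for the bias, $\|b_k'-b_m'\|_n^2\le\rho B(m)$, and for $\ell\in\{m,k\}$,
\[
\wh\lambda_\ell\|b-b_\ell\|_n^2\le2\rho^2\lambda_M\|b-b_M\|_n^2+2\rho^3\lambda_\ell\|b_M-b_\ell\|_f^2 .
\]
Here $\lambda_\ell\|b_M-b_\ell\|_f^2\le2\lambda_M\|b-b_M\|_f^2+2\lambda_\ell\|b-b_\ell\|_f^2\le4B(m)$. So, by (\ref{compare}), (\ref{GLineq}) and (\ref{key}), on $G$,
\[
\|\wh b'-b'\|_n^2\lesssim\|\wh b_m'-b'\|_n^2+\rho^3\Big(\kappa_1V(m)+B(m)+\lambda_M\|b-b_M\|_n^2+\sum_{k\le\wh M}\lambda_kT_k\Big).
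\]
Both $G$ and $\rho$ depend only on the design, and $\lambda_M\E(\rho^3\|b-b_M\|_n^2)\lesssim B(m)$ by (\ref{cond}). Thus
\[
\E(\|\wh b'-b'\|_n^2\mathbf 1_G)\lesssim\E(\|\wh b_m'-b'\|_n^2\mathbf 1_{m\le\wh M})+\kappa_1V(m)+B(m)+\frac1n\sum_{k=1}^M\lambda_ke^{-ak}.
\]

\medskip
\noindent{\bf The event $G^c$.} We always have $\|\wh b'\|_n^2\le\wh\lambda_{\wh M}\|\mathbf Y\|_n^2$, so
\[
\EX(\|\wh b'-b'\|_n^2)\le2\wh\lambda_{\wh M}(\|b\|_n^2+\sigma^2)+2\|b'\|_n^2 .
\]
We integrate this bound with Lemma \ref{design} and (\ref{cond}).
\begin{itemize}
\item On $\Omega$, $\wh\mu_{m+p}\ge\mu_{m+p}/2$, and thus $m\le\wh M$. So $\{\wh M<m\}\subset\Omega^c$, and on this event $\wh\lambda_{\wh M}\le n^2\lambda_m$ by (\ref{compare}). Its contribution is $\lesssim n^{-3}(n^2\lambda_m+1)\lesssim V(m)+1/n$.
\item On $\{\wh M>M\}$, $\wh\lambda_{\wh M}\le\LL'(\wh M)/\wh\mu_{\wh M}\lesssim n^q\LL(\wh M)/\wh\mu_{\wh M}\le n^{q+1}$. Its contribution is $\lesssim1/n$.
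\end{itemize}
Adding the three contributions proves the theorem. \qed

\subsection{Proof of Lemma \ref{noise}}
Let $\xi_1,\dots,\xi_n$ be Bernoulli variables of parameter $2\sigma^2/w$, and let $\zeta$ be a standard Gaussian vector of $\mathbb R^n$, all independent of each other and of $\varepsilon$. We have $e^x\le1+x+x^2e^{|x|}/2$ and $|s\varepsilon_1|\le\varepsilon_1^2/w+ws^2/4$. By (\ref{w}), and since $ye^{y/2}\le e^y-1$ for $y\ge0$, every real $s$ satisfies
\[
\E(e^{s\varepsilon_1})\le1+\sigma^2s^2e^{ws^2/4}\le1+\frac{2\sigma^2}w(e^{ws^2/2}-1)=\E(e^{w\xi_1s^2/2}).
\]
Apply this to each $\varepsilon_i$, given $\zeta$. With $D:={\rm diag}(\xi_1,\dots,\xi_n)$,
\[
\E(e^{|P\varepsilon|^2/(4w)})=\E(e^{\langle P\zeta,\varepsilon\rangle/\sqrt{2w}})\le\E(e^{\langle\zeta,PDP\zeta\rangle/4})=\E[\det(\mathbf I-PDP/2)^{-1/2}].
\]
The eigenvalues of $PDP$ lie in $[0,1]$, and their sum is $\sum_iP_{ii}\xi_i$. By convexity, $2^{-x}\le1-x/2$ and $2^{x/2}\le1+x/2$ on $[0,1]$. So the last expectation is at most
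\[
\prod_{i=1}^n\E(2^{P_{ii}\xi_i/2})\le\prod_{i=1}^n\Big(1+\frac{\sigma^2P_{ii}}w\Big)\le e^{\sigma^2k/w}.\qquad\Box
\]

\subsection{Proof of Lemma \ref{design}}
The matrix Bernstein inequality (Tropp \cite[Theorem 1.4]{Tropp}, applied with both signs) reads as follows. If the $Z_j$ are finitely many independent, centered, symmetric $d\times d$ matrices with $\|Z_j\|_{\rm op}\le R$ and $\|\sum_j\E(Z_j^2)\|_{\rm op}\le v$, then for $\delta>0$,
\[
\PP\Big(\Big\|\sum_jZ_j\Big\|_{\rm op}\ge\delta\Big)\le2d\exp\Big(-\frac{\delta^2}{2v+2R\delta/3}\Big).
\]
Let $u:\mathbb R\to\mathbb R^d$ satisfy $|u|^2\le nR$ and $\|\Gamma\|_{\rm op}\le1$, where $\Gamma:=\E(u(X_1)u(X_1)^*)$ and $*$ denotes transposition. The matrices $Z_j:=(u(X_j)u(X_j)^*-\Gamma)/n$ meet the above conditions with $v=R$. Leaving out $Z_i$, whose norm is at most $R$, we get for $0<\delta\le1$
\begin{equation}\label{bern}
\PP\Big(\Big\|\frac1n\sum_{j=1}^nu(X_j)u(X_j)^*-\Gamma\Big\|_{\rm op}\ge\delta+R\ \Big|\ X_i\Big)\le2de^{-\delta^2/(3R)}.
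\end{equation}

For the first bound, let the coordinates of $u$ form a $\|.\|_f$-orthonormal basis of $\Sp_{M+p}$. By (\ref{sup}), we can take $R=1/(64\log(n))<1/20$. With $\delta=9/20$, (\ref{bern}) gives $\PP(\Omega^c|X_i)\le2(n+p)n^{-4}$.

For the second bound, one function $u$ is enough. Put $\tau_*:=1/(192(q+2))$, and fix an index $k_*$, independent of $n$, with $\mu_{k_*}\le\inf_k\mu_k+\tau_*/4$. Write $N:=M+1+p$ and $\tau:=\tau_{M+1}$. On $\{\wh M>M\}$ we have $\wh\mu_N\wedge1\ge\tau$. We may therefore suppose that $M<n$ and $\tau\le1$, and then $\mu_N<\tau/2$ because $M+1\notin\mathcal M_n^+$.

Let $\ell:=N$ if $\tau\le\tau_*$, and $\ell:=N\wedge k_*$ otherwise. In both cases $\mu_\ell\le3\tau/4$, so there is a deterministic $u\in\Sp_\ell$ with $\|u\|^2=1/\tau$ and $\|u\|_f^2\le3/4$. On $\{\wh M>M\}$, it satisfies $\|u\|_n^2\ge\wh\mu_N/\tau\ge1$. Moreover,
\[
\frac{\|u\|_\infty^2}n\le\frac{\LL(\ell)}{n\tau}\le\max\Big\{\frac{\mathfrak d\tau_*}{\log(n)},\frac{\LL(k_*)}{n\tau_*}\Big\}\le\frac{\tau_*}{\log(n)}=:R\le\frac18
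\]
as soon as $n/\log(n)\ge\LL(k_*)/\tau_*^2$. Then (\ref{bern}), with $d=1$ and $\delta=1/8$, gives $\PP(\wh M>M|X_i)\le2n^{-q-2}$. The finitely many other values of $n$ are absorbed in the constant. \qed

\subsection{Proof of Proposition \ref{lower}}
Fix $k$, and work given a design such that $k\le\wh M$. Consider
\[
E_1:=\{A(k)=0\}\qquad\textrm{and}\qquad E_2:=\{\|\wh b_k'\|_n^2\ge8\kappa_1\wh V(k)\}.
\]
Inequality (\ref{GLineq}) holds for every index in $\wh{\mathcal M}_n$. With the triangle inequality, it gives $\|\wh b'\|_n^2\ge2\kappa_1\wh V(k)$ on $E_1\cap E_2$. The event $E_1$ depends only on $\varepsilon-\Pi_k\varepsilon$, and $E_2$ only on $\Pi_k\varepsilon$, so they are independent.

For $k<\ell\le\wh M$, $\|\wh b_\ell'-\wh b_k'\|_n^2\le\wh\lambda_\ell\|\Pi_\ell\varepsilon\|_n^2$. As $\kappa_0>1$, for $k$ large enough,
\[
\PP_{\mathbf X}(E_1^c)\le\sum_{\ell>k}\PP(\chi^2_\ell>\kappa_0\ell)\le\frac12 .
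\]
Next, $\|\wh b_k'\|_n^2$ is a nonnegative quadratic form in $\varepsilon$, with largest eigenvalue $\wh\lambda_k/n$. So, for $k$ large enough,
\[
\PP_{\mathbf X}(E_2)\ge\PP(\chi_1^2\ge8\kappa_1k)\ge e^{-5\kappa_1k}.
\]
Both thresholds on $k$ depend only on $\kappa_0$ and $\kappa_1$. Beyond them,
\[
n\EX(\|\wh b'\|_n^2)\ge\sigma^2\wh\lambda_ke^{-5\kappa_1k}\qquad\textrm{on }\{k\le\wh M\}.
\]
By the law of large numbers, almost surely, $k\le\wh M$ for large $n$ and $\wh\lambda_k\to\lambda_k$. Fatou's lemma gives the result. \qed

\subsection{Proof of Proposition \ref{counter}}
Here $\Sp_k$ consists of the functions $Q(x)e^{-x^2/2}$, where $Q$ is a polynomial of degree less than $k$. For $j\ge0$, put
\[
x_j:=2^{3^j},\qquad r_j:=x_j^2,\qquad\eta_j:=x_j^{-r_j/4},\qquad J_j:=[x_j,x_j+\eta_j],
\]
and let $f$ be the uniform density on $\bigcup_jJ_j$. It is bounded, $\E(X_1^2)<\infty$, and $\mu_k>0$ for all $k$.

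On the one hand, by Chebyshev's sum inequality,
\[
\E(\|\wh b_1'\|_n^2)=\frac{\sigma^2}n\E\Bigg(\frac{\sum_iX_i^2e^{-X_i^2}}{\sum_ie^{-X_i^2}}\Bigg)\le\frac{\sigma^2}n\E(X_1^2).
\]
Since $b=0$ and $1\in\mathcal M_n$ for large $n$, the right-hand side of (\ref{CMbound}) is $O(1/n)$.

On the other hand, for large $j$, consider
\[
g(x):=(x/x_j)^{r_j}e^{(r_j-x^2)/2}\qquad\textrm{and}\qquad t(x):=(x-x_j)g(x),
\]
so that $t\in\Sp_{r_j+2}$. As $g'(x)/g(x)=r_j/x-x$, the maximum of $g$ on $(0,\infty)$ is $g(x_j)=1$, and $|g'/g|\le2\eta_j$ on $J_j$. Hence $t'\ge1/2$ on $J_j$, and $\|t'\|_f^2\gtrsim\eta_j$. On the intervals $J_\ell$ with $\ell<j$, we have $x\le2x_j^{1/3}$, so $g(x)\le(2\sqrt e\,x_j^{-2/3})^{r_j}\le\eta_j^2$. Separating $\ell<j$, $\ell=j$ and $\ell>j$, we get
\[
\|t\|_f^2\lesssim x_j^2\eta_j^4+\eta_j^3+\sum_{\ell>j}x_\ell^2\eta_\ell\lesssim\eta_j^3 .
\]
Therefore $\lambda_{r_j+2}\gtrsim\eta_j^{-2}=r_j^{r_j/4}$, which grows faster than any exponential of $r_j$. By Proposition \ref{lower}, $n\E(\|\wh b'-b'\|_n^2)\to\infty$. \qed

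\end{document}
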